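# Limits of Topology Learning with Latent Nodes from the Imaginary Part of the Inverse Power Spectral Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Veedu, Doddi and Salapaka reconstruct phase-aligned linear dynamical networks with latent nodes from the imaginary part of the inverse power spectral density matrix (IPSDM) of the observed nodes. This article determines how far that result can be taken.

We first construct two networks that satisfy all of its assumptions and have the same observed spectrum at every frequency, but have different topologies. The strict spouses of a hidden node in one are its strict parents in the other.

We then show that this exchange is the only obstruction in a larger class. Let the observed topology have maximum degree at most $d$, where $d\ge1$. Let hidden nodes be at least three hops apart, each with at least $2d+3$ neighbors that are its children or spouses. Among such networks with generic parameters, the imaginary part at one frequency determines the observed topology and the number of hidden nodes. If no hidden node has exactly one strict spouse, at most two candidates remain for the neighborhood of each hidden node. One further graphical condition makes the topology unique. Three hops cannot be lowered to two, and $2d+3$ cannot be lowered to $2d+2$.

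## I. Introduction

The interaction structure of a power grid, a thermal network or a biological system often has to be inferred from passively recorded time-series, with some agents unmeasured. Every method for this task restricts the placement of the hidden agents. It is therefore important to know which restrictions belong to the method and which belong to the problem.

Under full observation, the support of the IPSDM gives the moral graph [2]. When the filters entering each node share a phase, the spurious spouse edges disappear from the imaginary part [3]. Latent nodes were treated for radial networks in [4] and for autoregressive graphical models in [5].

Veedu, Doddi and Salapaka [1] allow loops. They split the imaginary part into sparse and low-rank matrices, following [6], and read the topology from the two supports. Their hidden nodes must be at least five hops apart. Their incoherence condition forces every hidden Markov Blanket to have more than $288d^2$ nodes (Proposition 1). Weaker incoherence conditions are known [7], but they concern only the splitting of the matrix, and not whether the two summands determine the network.

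The contributions of this article are as follows.

- **An impossibility result.** The assumptions of [1] do not determine the topology, even from the whole observed spectrum. The failure holds on open sets of parameters. Hence the exact reconstruction claim in [1, Section V] needs an additional hypothesis (Theorem 1).
- **A matching identifiability theorem.** For generic parameters, we identify the ambiguity that remains with three hops of separation and $2d+3$ neighbors that are children or spouses. Markov Blankets may overlap, and no incoherence is assumed. We also supply the missing hypothesis (Theorem 2 and Corollary 1).
- **Optimality.** Neither numerical threshold can be lowered (Theorem 3).

Several tools come from earlier work. Orthogonal recombination of equations is a standard source of equivalent cyclic models [8], [9]. The difficulty here is to preserve phase alignment while changing the topology. Comparing models through their Jacobians is also standard [10].

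Rank-two skew symmetric completion is governed by Kalai's hyperconnectivity matroid [11]. For one large block with a known pattern of missing entries, the threshold $2d+3$ is the rank-two case of [12, Theorem 1.2(a)], and the extremal pattern in Theorem 3(b) is the one used there. In our problem the pattern, the blocks and their number are unknown, the blocks overlap, and the sparse and low-rank parts share parameters.

The results concern identifiability from exact spectra. We do not give an efficient algorithm at the thresholds.

*Organization of the article:* Section II treats skew symmetric matrices and Section III the network model. Section IV gives the counterexample, and Section V the identifiability theorem and its optimality. Section VI concludes. The longer proofs are in the Appendix.

*Notations:* We write $j=\sqrt{-1}$, and $\mathbf 1_v$ for the $v$-th coordinate vector. For vectors $x,y$, let $x\wedge y=xy^T-yx^T$. For $p,q\in\mathbb R^2$, let $[p,q]=p_1q_2-p_2q_1$. A family of real numbers is *generic* if it is algebraically independent over $\mathbb Q$. Almost every family is generic.

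## II. Rigidity of Rank-Two Skew Symmetric Matrices

Let $p:K\to\mathbb R^2$ have generic coordinates. A *linear function of $p$* is a map $w\mapsto\lambda(p(w))$ with $\lambda$ linear. The vectors $p(w)$ are pairwise independent, so a scalar linear function of $p$ with two zeros vanishes identically. We use this fact throughout.

A graph $E$ on $K$ is *rigid* if every $q:K\to\mathbb R^2$ satisfying
$$[q(u),p(w)]+[p(u),q(w)]=0\qquad(uw\in E)$$
has the form $q=\Lambda p$ with $\operatorname{tr}\Lambda=0$. It is *constructible* if its vertices can be ordered so that the first two are adjacent and every later vertex has at least two earlier neighbors.

A constructible graph is rigid: the first two vertices determine $\Lambda$, and each later vector is determined by two linear equations. The same argument shows that, on a constructible graph,
$$[p'(u),p'(w)]=[p(u),p(w)]\ \ (uw\in E)\quad\Longrightarrow\quad p'=\Lambda p,\ \det\Lambda=1.\tag{1}$$

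**Lemma 1.** Let $d\ge1$ and $|K|\ge2d+3$, and let the complement of $E$ have maximum degree at most $d$. Call $v$ *exceptional* if $E-v$ is the complete bipartite graph with two sides of size $d+1$, and *regular* otherwise.

(a) $E$ is constructible.

(b) At most one vertex is exceptional, and $E-v$ is rigid for every regular $v$.

(c) If $v$ is exceptional, $E$ remains constructible after deleting at most $d$ edges at $v$.

*Proof:* See Appendix A.

**Lemma 2.** Let $d\ge1$, $|X|\ge2d+2$ and $|Y|\ge2d+3$. Let $p$ be a generic planar configuration on the disjoint union of $X$ and $Y$. For arbitrary planar vectors $s(w)$ and $t(u)$, put
$$Z(u,w)=[p(u),s(w)]+[t(u),p(w)],\qquad u\in X,\ w\in Y.$$
If every row and column of $Z$ has at most $d$ nonzero entries, then $Z=0$.

*Proof:* See Appendix B.

## III. Linear Dynamical Systems

### A. Model and Graphical Representation

Consider a well-posed linear dynamical model (LDM) $\mathbf x=H(z)\mathbf x+\mathbf e$. Here $H$ has zero diagonal, and the noises are mutually uncorrelated with positive spectra. Its graph $G$ has an edge $k\to i$ when $H_{ik}\ne0$. The topology is the underlying undirected graph, and hops are counted there.

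Let $O$ be the set of observed nodes, $\Phi_{oo}$ their spectral density, and $F$ the topology restricted to $O$. Two distinct observed nodes that are not adjacent form a *clean pair*, and are *clean partners* of each other.

Spouses are distinct nodes with a common child. For a hidden node $h$, let $N_h$ be its set of neighbors and $A_h$ its set of children and spouses. Define
$$K_h=N_h\cap A_h,\qquad P_h=N_h\setminus A_h,\qquad Q_h=A_h\setminus N_h,\qquad M_h=N_h\cup A_h .$$
We call $K_h$ the *core* of $h$. The other three sets are its strict parents, its strict spouses and its Markov Blanket.

The assumptions of [1], with the same numbering, are the following.

1. Each hidden node has an observed child and another observed neighbor.
2. Hidden nodes are at least five hops apart.
3. Every edge filter has nonzero imaginary part.
4. The filters entering a node have the same phase (*phase alignment*).
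5. No hidden node has exactly one strict spouse.

Real filters are real at $z=\pm1$, so Assumption 3 is understood for $z\neq\pm1$. Assumptions 3 and 4 are in force throughout.

Fix $z_0\ne\pm1$ on the unit circle. After multiplying its rows by unit scalars, $\Phi_{\mathbf e}^{-1/2}(I-H)$ at $z_0$ becomes a matrix $W$ with
$$W_{ii}=\theta_i=a_i+j\gamma_i,\qquad W_{ik}=-b_{ik}\quad(i\ne k).$$
Here $b_{ik}>0$ on the edges $k\to i$, and $b_{ik}=0$ otherwise. For a node without parents, the phase of $\theta_i$ may be chosen freely. The numbers $a_i,\gamma_i$ and the positive $b_{ik}$ are the *parameters*.

The full IPSDM is $J=W^*W$, and $\Phi_{oo}^{-1}$ is its Schur complement on $O$. The data are
$$C=\Im\{\Phi_{oo}^{-1}(z_0)\}.$$

**Definition 1.** For $d\ge1$, the class $\mathcal G(d)$ consists of the graphs in which $F$ has maximum degree at most $d$, hidden nodes are at least three hops apart, and $|K_h|\ge2d+3$ for every hidden $h$.

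### B. Structure of the IPSDM with Latent Nodes

Suppose hidden nodes are at least three hops apart. Then the sets $N_h$ are disjoint, and $M_h\subseteq O$. Put $b_c=(b_{cv})_{v\in O}$ and $\kappa_h=J_{hh}$. For a child $v$ of $h$, put $\tilde a_v=a_v+a_h\gamma_v/\gamma_h$. Define vectors on $O$ by
$$x_h(v)=\frac{\tilde a_vb_{vh}-\sum_c b_{ch}b_{cv}}{\kappa_h},\qquad y_h(v)=\gamma_hb_{hv}-\gamma_vb_{vh},$$
where the term $\tilde a_vb_{vh}$ is absent unless $v$ is a child of $h$. Write $p_h=(x_h,y_h)$.

Let $T$ be the image of the differential of the map from the parameters to $C$. Let
$$T_0=\Big\{\sum_h(\dot x_h\wedge y_h+x_h\wedge\dot y_h):\ \operatorname{supp}\dot x_h\subseteq A_h,\ \operatorname{supp}\dot y_h\subseteq N_h\Big\}.$$

**Lemma 3.** Let hidden nodes be at least three hops apart, and let the parameters be generic.

(a) $C=S+L$, where $S=\Im\{J_{OO}\}=\sum_{c\in O}\gamma_c\,\mathbf 1_c\wedge b_c$ and $L=\sum_hx_h\wedge y_h$.

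(b) The supports of $x_h$ and $y_h$ are $A_h$ and $N_h$. Their nonzero entries, over all $h$, are jointly generic.

(c) $T$ and $T_0$ have the same restriction to the clean pairs.

(d) $\mathbf 1_c\wedge b_c\in T$ for every $c\in O$.

*Proof:* See Appendix C.

The matrices $S$ and $L$ are the imaginary parts of the sparse and low-rank components in [1]. The guarantee for separating them [1, Lemma 4] requires
$$\deg_{\max}(S)\,\operatorname{inc}(L)<1/12.\tag{2}$$
Here $\deg_{\max}(S)$ is the largest number of nonzero entries in a row, and $\operatorname{inc}(L)^2$ is the largest diagonal entry of the orthogonal projector onto the range of $L$.

**Proposition 1.** Suppose a generic network satisfies Assumptions 1–4 and (2), and $F$ has maximum degree $d\ge1$. Then $|M_h|>288d^2$ and $|K_h|>72d$ for all $h$. In particular, $G\in\mathcal G(d)$.

*Proof:* The blankets are disjoint, and $x_h,y_h$ are independent by Assumption 1. Hence the range of $L$ contains $x_h$ and $y_h$. This gives $\operatorname{inc}(L)^2\ge2/|M_h|$ and $\operatorname{inc}(L)^2\ge1/|A_h|$. Each child of $h$ has at most $d$ observed parents, so $|A_h|\le(d+1)|K_h|\le 2d|K_h|$. Now apply (2), with $\deg_{\max}(S)=d$. ∎

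## IV. Non-identifiability under the Existing Assumptions

**Theorem 1.** For every $r\ge1$ and all sufficiently large $m$, there are two well-posed LDMs with causal stable filters, one hidden node $h$, and the same $m+r+1$ observed nodes, with the following properties.

(a) Their observed spectra agree at every frequency.

(b) The first topology is a tree in which $h$ has $r$ strict spouses. In the second, these nodes are strict parents of $h$, and the topology has $r$ triangles.

(c) Both satisfy Assumptions 1–4 and (2) at every $z\ne\pm1$. Both satisfy Assumption 5 if $r\ge2$.

(d) At each $z_0\neq\pm1$, there is a diffeomorphism between nonempty open subsets of the two parameter spaces that preserves $\Phi_{oo}(z_0)$ and on which (2) holds.

*Construction:* The observed nodes are $c$, the nodes $s_1,\dots,s_r$, and leaves $k=1,\dots,m$. With $D=z^{-1}$, let
$$\zeta=4+3D,\qquad u=\frac{5r+2+3rD}{2r+2},\qquad f_k=3+\frac km+D.$$
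In this construction, $\mathbf x_i$ is the signal at node $i$. The first model is
$$\begin{aligned}
\zeta\mathbf x_c-\mathbf x_h-\textstyle\sum_i\mathbf x_{s_i}&=\mathbf e_0,\\
\mathbf x_i+u\,\mathbf x_c&=\mathbf e_i\qquad(i=h,s_1,\dots,s_r),\\
\mathbf x_k-f_k\mathbf x_h&=\mathbf e_k,
\end{aligned}\tag{3}$$
with uncorrelated unit white noises. Its edges are $h\leftrightarrow c$, $c\leftrightarrow s_i$ and $h\to k$.

Adding the first $r+2$ equations gives
$$(5+3D)\mathbf x_c=\frac2{r+2}\Big(\mathbf e_0+\mathbf e_h+\sum_i\mathbf e_{s_i}\Big).\tag{4}$$
Subtract (4) from each of those equations. This applies a constant Householder reflection to their noises, so the new noises $\mathbf e'$ are again white and uncorrelated. Put
$$u'=5+3D-u=\frac{5r+8+(3r+6)D}{2r+2},\qquad \mathbf x_h'=-(2+D)\mathbf x_h.$$
The new equations can be rearranged as
$$\begin{aligned}
\mathbf x'_h&=(2+D)\big(\mathbf x_c+\textstyle\sum_i\mathbf x_{s_i}+\mathbf e_0'\big),&
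\mathbf x_c&=-\frac{\mathbf x'_h}{(2+D)u'}-\frac{\mathbf e'_h}{u'},\\
\mathbf x_{s_i}&=u'\mathbf x_c+\mathbf e'_{s_i},&
\mathbf x_k&=-\frac{f_k}{2+D}\,\mathbf x'_h+\mathbf e_k .
\end{aligned}\tag{5}$$
This is the second model. Its edges are $h\leftrightarrow c$, $c\to s_i\to h$ and $h\to k$. No observed signal has changed, which proves (a) and (b). Parts (c) and (d) are proved in Appendix D.

**Remark 1.** With $r=2$, no algorithm is correct on all networks admitted by [1]. By (d), discarding a set of parameters of measure zero does not help. Taking $t$ disjoint copies gives $2^t$ admissible topologies with one observed spectrum. The filters here have direct feedthrough, which [1] allows.

## V. Exact Topology Identification

### A. Identification up to an Exchange

The main tool describes the tangent directions that change only one row of the clean data. A node is *regular* unless it is an exceptional vertex of the graph of clean pairs in some core.

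**Lemma 4.** Let $G\in\mathcal G(d)$ have generic parameters. Let $v\in O$, and let $\delta\in T_0$ vanish on all clean pairs not containing $v$.

(a) If $v$ is regular and $v\in N_h$, there are linear functionals $\lambda,\lambda_l$ such that, for $w\ne v$,
$$\delta(v,w)=\lambda(p_h(w))+\begin{cases}\lambda_l(p_l(w)),&w\in N_l,\ l\ne h,\\0,&\text{otherwise.}\end{cases}\tag{6}$$

(b) For any $v$, if $\delta(v,\cdot)$ is nonzero at no more than $d$ clean partners of $v$, then $\delta(v,\cdot)=0$.

*Proof:* See Appendix E.

Put $P_h^*=P_h$ if $|P_h|\ge2$, and $P_h^*=\emptyset$ otherwise. Primes refer to a second network.

**Theorem 2.** Let $G,G'\in\mathcal G(d)$ have the same observed nodes. Suppose each has generic parameters, and $C=C'$.

(a) $F=F'$.

(b) There is a bijection $\sigma$ between their hidden nodes with $y'_{\sigma(h)}\in\operatorname{span}(x_h,y_h)$ for every $h$.

(c) If both satisfy Assumption 5, then $N'_{\sigma(h)}$ is either $N_h=M_h\setminus Q_h$ or $M_h\setminus P_h^*$.

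*Proof:* See Appendix F.

Thus at most one binary choice per hidden node is lost. Remark 1 shows that all these choices can be lost together. The following assumption removes them.

**Assumption 6.** If a hidden node has at least two strict parents, then one of them has no neighbor in the core of that hidden node.

This holds for bi-directed networks, which have no strict parents. It also holds whenever no hidden node lies on a triangle.

**Corollary 1.** Among generic networks in $\mathcal G(d)$ satisfying Assumptions 5 and 6, the matrix $C$ determines the entire topology, up to the labels of the hidden nodes.

*Proof:* See Appendix F.

**Remark 2.** Neither assumption can be dropped, even if all of $\Phi_{oo}(z_0)$ is given. For large $m$, the two networks of Theorem 1 lie in $\mathcal G(r)$. For $r\ge2$, only Assumption 6 is violated. For $r=1$, only Assumption 5 is violated.

**Remark 3.** Genericity is required of both networks. The theorem does not cover families with prescribed algebraic relations among their parameters, such as $b_{ik}=b_{ki}$.

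### B. Optimality of the Thresholds

Call two graphs *confusable* if they have generic parameter vectors giving the same $C$, and the vectors that occur in such pairs have positive measure in both parameter spaces.

**Theorem 3.** Let $d\ge1$.

(a) *Two hops do not suffice.* Fix $m\ge2d+3$ observed nodes. Consider the graphs formed by an arbitrary acyclic graph on these nodes and any number $k\ge m$ of hidden nodes, each of which has no parents and is a parent of every observed node. Any two such graphs are confusable.

(b) *Cores of size $2d+2$ do not suffice.* There are two confusable acyclic graphs with different observed topologies of maximum degree at most $d$. Each has one hidden node, whose core has size $2d+2$.

All these graphs satisfy Assumptions 5 and 6. In both parts, generic pairs can be realized by stable, strictly causal LDMs for which $\Im\{\Phi_{oo}^{-1}\}$ agrees at every frequency.

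*Proof:* See Appendix G.

In (a), the hidden nodes are two hops apart and their cores are arbitrarily large. Nevertheless, neither the observed topology nor the number of hidden nodes is identifiable.

**Remark 4.** Two hops also fail with only three hidden nodes, by the rotational indeterminacy of factor analysis [13]. Take three hidden sources with unit white noise and no observed edges. Let all weights from the sources to the observed nodes be positive, except for one zero. A small rotation of two columns of this weight matrix makes that entry positive and preserves $\Phi_{oo}$. The rotation is transverse to the hyperplane where the entry vanishes, so the two graphs are confusable.

## VI. Conclusions

For generic phase-aligned networks with observed degree at most $d$, three hops of separation and cores of size $2d+3$ suffice to identify the observed topology and the number of hidden nodes from the imaginary part of the IPSDM. Both thresholds are optimal. Under Assumption 5, the only remaining ambiguity is an exchange of strict parents and strict spouses. That exchange occurs under all the assumptions of [1], and can be invisible in the entire observed spectrum. Assumption 6 excludes it.

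## Appendix

### A. Proof of Lemma 1

We use the identity
$$(t-1)(n-t)-td=(t-1)(n-2d-2)+(t-2)(d+1-t).\tag{7}$$

Consider a graph on $n\ge2d+2$ vertices whose complement has maximum degree at most $d$. Its minimum degree is at least $n/2$. By Mantel's theorem, it has a triangle unless $n=2d+2$ and it is complete bipartite with equal sides.

Start from a triangle, and add vertices having two neighbors in the current set for as long as possible. Suppose the process stops at a proper subset $X$ of size $t\ge3$. Each outside vertex has at most one neighbor in $X$, so $t\le d+1$. Counting the edges leaving $X$ gives $t(n-t-d)\le n-t$.

The left side of (7) is therefore nonpositive, while both terms on the right are nonnegative. Hence $n=2d+2$, $t=d+1$, and the count is tight. The graph then consists of two cliques of size $d+1\ge3$ joined by a perfect matching. This cannot occur when $n\ge2d+3$, which proves (a).

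This last graph is still rigid. A solution $q$ equals $\Lambda_1p$ on one clique and $\Lambda_2p$ on the other, with both matrices trace-free. Each matching edge $uw$ gives $[(\Lambda_1-\Lambda_2)p(u),p(w)]=0$. Thus a symmetric bilinear form on $\mathbb R^2$ vanishes on three generic pairs, so $\Lambda_1=\Lambda_2$. Applying this classification to $E-v$ proves rigidity for regular $v$.

If $v$ is exceptional, every other vertex already has $d$ non-neighbors on its own side. So $v$ is the unique vertex adjacent to all others, which completes (b).

After the deletions in (c), $v$ retains at least $d+2$ neighbors. These include two vertices $a,a'$ on one side and a vertex $b$ on the other. Order the vertices as $v,a,b,a'$, then the rest of the side of $b$, then the rest of the side of $a$. ∎

### B. Proof of Lemma 2

Any two rows have at least three common zeros. Choose a maximal rectangle $X_0\times Y_0$ on which $Z$ vanishes, with $k=|X_0|\ge2$ and $l=|Y_0|\ge2$.

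Two rows of the rectangle show that $s$ is a linear function of $p$ on $Y_0$. Hence every row of $Z$ is a linear function of $p$ on $Y_0$. By maximality, each row outside $X_0$ has at most one zero in $Y_0$. The same holds for columns. In particular, $X_0=X$ if and only if $Y_0=Y$.

Suppose both are proper subsets. Then $k,l\le d+1$. Counting zeros in $X_0\times(Y\setminus Y_0)$ and in $(X\setminus X_0)\times Y_0$ gives
$$(k-1)(|Y|-l)\le kd,\qquad(l-1)(|X|-k)\le ld.$$
Let $t=\max(k,l)$. Use the first inequality if $k\ge l$, and the second otherwise. In either case $(t-1)(2d+3-t)\le td$, which contradicts (7) with $n=2d+3$. ∎

### C. Proof of Lemma 3

(a) Hidden nodes are nonadjacent and have no common child, so the hidden block of $J$ is diagonal. For distinct observed $u,v$,
$$\Im J_{uv}=\gamma_ub_{uv}-\gamma_vb_{vu},\qquad J_{hv}=-\bar\theta_hb_{hv}-b_{vh}\theta_v+\sum_cb_{ch}b_{cv}.$$
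Write $J_{hv}=\xi_h(v)+jy_h(v)$. The Schur complement gives $C=S-\sum_h\xi_h\wedge y_h/\kappa_h$. Since $x_h=-(\xi_h+(a_h/\gamma_h)y_h)/\kappa_h$, part (a) follows.

(b), (c) Use $\tilde a_v$ in place of $a_v$ as a coordinate for each child of a hidden node. This change is birational over $\mathbb Q$. Match entries with parameters, in the following order:

1. $y_h(v)$ with $\gamma_v$ if $v$ is a child of $h$, and with $b_{hv}$ if $v$ is any other neighbor;
2. $x_h(v)$, for a spouse $v$ that is not a child, with $b_{cv}$ for one common child $c$;
3. $x_h(v)$, for a child $v$, with $\tilde a_v$.

The sets $N_h$ are disjoint, so these parameters are distinct. The resulting Jacobian is triangular with nonzero diagonal. Hence the entries are algebraically independent and can be varied independently. This proves (b). It also proves (c), since $S$ vanishes on clean pairs for all parameters.

(d) If $c$ has no hidden parent, then $\partial C/\partial\gamma_c=\mathbf 1_c\wedge b_c$.

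Suppose $c$ has a hidden parent $h$. In the new coordinates, $a_h$ enters $C$ only through $\kappa_h=a_h^2+\gamma_h^2+\sum_vb_{vh}^2$. Hence $x_h\wedge y_h\in T$. Now apply the scaling
$$(\tilde a_c,\gamma_c,b_c,b_{ch})\mapsto(t\tilde a_c,\,t\gamma_c,\,tb_c,\,b_{ch}/t).$$
It fixes $y_h$, $\kappa_hx_h$, and $p_l$ for $l\neq h$. It multiplies $\gamma_c\mathbf 1_c\wedge b_c$ by $t^2$ and fixes the other terms of $S$. The derivative of $C$ at $t=1$ is therefore $2\gamma_c\mathbf 1_c\wedge b_c$ plus a multiple of $x_h\wedge y_h$. ∎

### D. Proof of Theorem 1(c) and (d)

(c) The polynomials $\zeta$, $u'$, $2+D$ and $5+3D$ have no zeros in $|D|\le1$. Hence all filters are causal and stable, and (4) shows that both models are well posed.

In each model only one node has several parents, and its incoming filters are identical. This gives Assumption 4. For Assumption 3, let $z=e^{j\omega}$ with $\sin\omega\ne0$. For $\alpha,\beta>0$,
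$$\Im\{(2+D)(\alpha+\beta D)\}=-\sin\omega\,(\alpha+2\beta+2\beta\cos\omega)\ne0.$$
This handles $(2+D)u'$. Also $f_k/(2+D)=1+(1+k/m)/(2+D)$ is not real, and the remaining filters are immediate. Assumptions 1, 2 and 5 are read from the graphs.

Neither the reflection nor the rescaling of $\mathbf x_h$ changes $J_{OO}$. So the two models have the same $S$ and $L$, and $\deg_{\max}(S)\le r$. In (3),
$$J_{hk}=-\bar f_k,\qquad J_{hs_i}=1,\qquad J_{hc}=u-\zeta.$$
The range of $L$ is spanned by $\xi_h$ and $y_h/\sin\omega$. The rows of this two-column matrix are bounded uniformly in $m$ and $\omega$, and the row at leaf $k$ is $-(3+k/m+\cos\omega,\ 1)$.

For $m\ge2$, the Gram matrix of the leaf rows has determinant $(m^2-1)/12$ and trace at most $26m$. Its smallest eigenvalue is thus at least a constant times $m$. Therefore $\operatorname{inc}(L)=O(m^{-1/2})$ uniformly in $\omega$, and (2) holds for large $m$.

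(d) Label the rows of (3) by their noises. Rescale each row with two nonzero entries by a unit scalar so that its diagonal entry is positive. The parameter space of the first graph then becomes, locally, the manifold $\mathcal W$ of matrices of the following form:

- row $0$ has negative entries in columns $h,s_1,\dots,s_r$, and a nonzero complex entry in column $c$;
- every other row has a positive diagonal entry, and one nonzero complex entry in the position prescribed by (3).

On the first $r+2$ rows, the columns $h,s_1,\dots,s_r$ are real and independent. Let $\nu$ be their real unit normal, and let
$$U_\varphi=I+(e^{j\varphi}-1)\nu\nu^T$$
act on these rows. It is unitary and changes only column $c$. It therefore preserves $W^*W$, and it preserves $\mathcal W$ as long as the entries of that column remain nonzero.

At the matrix $W_0$ given by (3), the $(0,c)$ entry of $U_\varphi W_0$ is
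$$\zeta+(e^{j\varphi}-1)(5+3D)/2.$$
At $\varphi=\pi$ it equals $-1$, and the derivative of its imaginary part is $-\Re(5+3D)/2\ne0$. Thus the orbit crosses transversally the hypersurface $\mathcal Z\subset\mathcal W$ on which this entry is real and negative. It follows that $(W_1,\varphi)\mapsto U_\varphi W_1$ is a local diffeomorphism from $\mathcal Z\times\mathbb R$ to $\mathcal W$ at $(U_\pi W_0,\pi)$.

Next, given $(W_1,\chi)\in\mathcal Z\times\mathbb R$, multiply column $h$ of $W_1$ by $e^{j\chi}$. Read row $0$ as the equation of $h$, and row $h$ as the equation of $c$. After the two-entry rows are normalized, this is a parameter vector of the second graph. The map is a local diffeomorphism, because $\chi$ is recovered from the phase of the new $\theta_h$ and the other steps can then be undone.

Both maps preserve $\Phi_{oo}$, $S$ and $L$. Identify $\varphi-\pi$ with $\chi-\chi_0$ for a generic $\chi_0$, and compose the second map with the inverse of the first. Condition (2) persists on a small neighborhood, since $L$ keeps rank two. ∎

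### E. Proof of Lemma 4

Write $q_l=(\dot x_l,\dot y_l)$, so that
$$\delta(u,w)=\sum_l\big([q_l(u),p_l(w)]+[p_l(u),q_l(w)]\big).$$
Term $l$ vanishes unless $u$ or $w$ lies in $N_l$. It is unchanged when $\Lambda p_l$, with $\Lambda$ trace-free, is subtracted from $q_l$.

Assume the hypothesis of (a) or of (b). By Lemma 1, the clean pairs on which $\delta$ vanishes contain a rigid graph on $K_l$ or on $K_l\setminus\{v\}$. Part (c) of that lemma is used when $v$ is exceptional. After the above subtractions, we may therefore assume $q_l=0$ on $K_l\setminus\{v\}$ for every $l$.

Let $w\ne v$ be a node that lies in $P_l$ or has no hidden neighbor. It has at least two clean partners $u\in K_l\setminus\{v\}$, and for these $0=\delta(u,w)=[p_l(u),q_l(w)]$. Hence $q_l(w)=0$.

If $v$ has no hidden neighbor, it follows that $\delta(v,w)=[q_l(v),p_l(w)]$ for $w\in N_l$, and $\delta(v,w)=0$ for $w$ outside all $N_l$. This is (6) without its first term.

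Now let $v\in N_h$. For $w\neq v$ outside $\bigcup_{l\ne h}N_l$, we have $\delta(v,w)=[q_h(v),p_h(w)]$. For $w\in N_l$ with $l\ne h$,
$$\delta(v,w)=[q_h(v),p_h(w)]+[p_h(v),q_h(w)]+[q_l(v),p_l(w)].$$
To obtain (6), it suffices to show that $q_h$ is a linear function of $p_l$ on $N_l$.

For $u\in K_h\setminus\{v\}$ and $w\in N_l$,
$$\delta(u,w)=[p_h(u),q_h(w)]+[q_l(u),p_l(w)].$$
By Lemma 2, this vanishes for all $w\in K_l$. Two such columns show that $q_l$ is a linear function of $p_h$ on $K_h\setminus\{v\}$.

For each $w\in N_l$, the column $\delta(\cdot,w)$ is consequently a linear function of $p_h$ on $K_h\setminus\{v\}$. It vanishes at two clean partners of $w$, hence on that whole set. Two rows now show that $q_h$ is a linear function of $p_l$ on $N_l$. This proves (6) under either hypothesis.

In case (b), row $v$ has at least $(2d+3)-1-2d=2$ zeros in every core, apart from position $v$. The core $K_h$ gives $\lambda=0$, and each other core then gives $\lambda_l=0$. ∎

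### F. Proofs of Theorem 2 and Corollary 1

**Step 1: the observed topology.** Let $f$ be a rational map over $\mathbb Q$ and $\pi$ a generic point. A polynomial over $\mathbb Q$ that vanishes at $f(\pi)$ vanishes identically on the image of $f$. By the Jacobian criterion, the gradients of these polynomials at $f(\pi)$ span the annihilator of the image of $df(\pi)$. So this image depends only on the point $f(\pi)$. Since $C=C'$, we get $T=T'$.

By Lemma 3(d), $\mathbf 1_c\wedge b'_c\in T$ for each $c\in O$. By Lemma 3(c), this matrix agrees with some $\delta\in T_0$ on the clean pairs of $G$. The vector $b'_c$ has at most $d$ nonzero entries, so Lemma 4(b) shows that it vanishes at all clean partners of $c$. Thus $F'\subseteq F$. Symmetry proves (a).

It follows that $L=L'$ on clean pairs, and that $T_0$ and $T_0'$ have the same restriction to them. For a hidden node $g$ of $G'$, the space $T_0'$ contains $\mathbf 1_v\wedge y'_g$ when $v\in A'_g$, and $\mathbf 1_v\wedge x'_g$ when $v\in N'_g$. Lemma 4(a) gives the following.

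> **(∗)** Let $v\in K_h$ be regular. On the clean partners of $v$, the vector $y'_g$ has the form (6) if $v\in A_g'$, and $x'_g$ has the form (6) if $v\in N'_g$.

**Step 2: a single hidden node of $G'$ explains each core of $G$.** Fix $h$, and put $K=K_h$ and $n=|K|$. Let $D(v)$ be the set of clean partners of $v$ in $K$, so that $|D(v)|\ge d+2$. The sets $X_g=N'_g\cap K$ are disjoint.

Call an ordered clean pair $(v,u)$ in $K$ a *$g$-arc*, with tail $v$, if $v\in A'_g$ and $u\in N'_g$. Call $g$ *active* if it has an arc. The matrix $x'_g\wedge y'_g$ can be nonzero at a clean pair in $K$ only if that pair is a $g$-arc in some direction. Since
$$L'(v,u)=[p_h(v),p_h(u)]\ne0,$$
every clean pair in $K$ is an arc in some direction.

Let $(v,u)$ be a $g$-arc with $v$ regular. By (∗), $y'_g$ is a nonzero linear function of $p_h$ on $D(v)$. Hence
$$|D(v)\setminus X_g|\le1,\qquad|D(v)\cap X_g|\ge d+1.\tag{8}$$
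If instead $v$ is exceptional, then $u$ is regular. Applying (∗) to $x'_g$ at $u$ shows that all but at most one node of $D(u)$ lie in $A'_g$. Thus every active $g$ has an arc with a regular tail, and $|X_g|\ge d+1$.

Suppose two distinct nodes $g_1,g_2$ are active. We claim that every regular tail of a $g_i$-arc lies in $X_{g_i}$.

Suppose a regular tail $v$ of a $g_1$-arc is not in $X_{g_1}$. Then $v$ is a strict spouse of $g_1$, so it has an $F$-neighbor in $N'_{g_1}$. By (8), it also has at least $n-|X_{g_1}|-2$ such neighbors in $K\setminus X_{g_1}$. The degree bound gives
$$n-|X_{g_1}|\le d+1.$$
Therefore $X_{g_2}=K\setminus X_{g_1}$ has exactly $d+1$ elements. By (8), a regular tail of a $g_2$-arc is a clean partner of all of them, so it lies outside $X_{g_2}$. The same degree count then gives $n-|X_{g_2}|\le d+1$. Hence $n\le2d+2$, a contradiction. The claim follows by symmetry.

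At most one node of $K$ is exceptional, so we may assume that $X_{g_2}$ contains only regular nodes. Choose a regular $u\in X_{g_1}$. Since $|X_{g_2}|\ge d+1$, it has a clean partner $w\in X_{g_2}$. Either $(u,w)$ is a $g_2$-arc or $(w,u)$ is a $g_1$-arc. Both contradict the claim.

So exactly one node $g=\sigma(h)$ is active. By Lemma 1(a) and (1),
$$p'_g=\Lambda p_h\ \text{ on }K_h,\qquad\det\Lambda=1.\tag{9}$$
In particular, all but at most one node of $K_h$ lie in $N'_g$, and $|K_h\cap K'_g|\ge2d+1$.

Interchanging the networks gives a map $\tau$ such that all but at most one node of $K'_g$ lie in $N_{\tau(g)}$. Then $N_{\tau(g)}$ meets $K_h$, so $\tau(\sigma(h))=h$. By symmetry, $\sigma$ is a bijection.

**Step 3: extension beyond the core.** Let $g=\sigma(h)$. By (9), $y'_g=\alpha x_h+\beta y_h$ on $K_h$ for some $\alpha,\beta$.

Fix $w\in O\setminus K_h$. Since $|K_h\cap K'_g|\ge2d+1$, the node $w$ has a regular clean partner $v\in K_h\cap K'_g$. Apply (∗) to $y'_g$ at $v$. Comparison on $D(v)$ gives $\lambda(p_h)=\alpha x_h+\beta y_h$.

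For $l\ne h$, let $U$ be the set of clean partners of $v$ in $K_l\cap N'_{\sigma(l)}$. Then $|U|\ge d+2\ge3$. Both $y'_g$ and $y_h$ vanish on $U$, so (6) gives
$$\alpha x_h+\lambda_l(p_l)=0\quad\text{on }U.$$
Suppose $\alpha x_h$ is nonzero at some node of $U$, and take that node together with two others. The $3\times3$ matrix with columns $x_h,x_l,y_l$ on these nodes is singular. But its determinant is a nonzero polynomial in the generic entries of Lemma 3(b), a contradiction.

Hence $\alpha x_h=0$ on $U$, and so $\lambda_l=0$. Thus $y'_g(w)=\alpha x_h(w)+\beta y_h(w)$, which proves (b).

**Step 4: the two candidates.** If $y'_g$ is a multiple of $y_h$, then $N'_g=N_h$. Otherwise, (b) and its symmetric counterpart give
$$\operatorname{span}(x_h,y_h)=\operatorname{span}(y_h,y'_g)=\operatorname{span}(x'_g,y'_g).$$
So $p'_g$ and $p_h$ differ on all of $O$ by an invertible linear map. They have the same support, $M'_g=M_h$, and the same classes of parallel nonzero vectors.

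By Lemma 3(b), two distinct nodes of $M_h$ have parallel vectors exactly when both lie in $P_h$ or both lie in $Q_h$. Under Assumption 5, the classes with at least two elements are therefore the nonempty sets among $Q_h$ and $P^*_h$. Hence, as unordered pairs,
$$\{Q'_g,\,P'^{*}_g\}=\{Q_h,\,P_h^*\}.\tag{10}$$
Since $N'_g=M_h\setminus Q'_g$, part (c) follows.

**Step 5: the corollary.** Suppose $N'_g\ne N_h$. By (10), $Q'_g=P_h^*$ and $P'^{*}_g=Q_h$, and these sets are not both empty. Interchanging the networks if necessary, assume $P_h^*\ne\emptyset$.

Each node of $P_h$ is a strict spouse of $g$, so it has an $F$-neighbor $c$ that is a child of $g$. This node $c$ lies in $M_h$ and outside $Q'_g\cup P'^{*}_g=P_h\cup Q_h$. Thus $c\in K_h$, which contradicts Assumption 6. ∎

### G. Proof of Theorem 3

Suppose two parameter maps take values in a manifold $\Sigma$, and are submersions at points with the same image. By Fubini's theorem, almost every nearby point of $\Sigma$ has a generic preimage under each map. The graphs are then confusable.

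All graphs below are acyclic, and their hidden nodes have no parents. We work with parameters satisfying $|a_v|<\gamma_v$ for observed $v$. Realize them at $z_0=j$ as follows. An observed node $v$ has incoming filters $b_{vu}/(a_v+\gamma_vz)$ and noise spectrum $|a_v+\gamma_vz|^{-2}$. A hidden node $h$ has white noise of variance $|\theta_h|^{-2}$. These models are stable and strictly causal, and they satisfy Assumptions 3 and 4.

Write $W_{OO}=\Theta+j\Gamma$ with $\Theta,\Gamma$ real. Put $B_{vh}=b_{vh}/|\theta_h|$ and $R=(I+BB^T)^{-1}$. Then $\Phi_{oo}^{-1}(z)=(\Theta+\Gamma z)^*R(\Theta+\Gamma z)$, so
$$\Im\{\Phi_{oo}^{-1}(e^{j\omega})\}=\sin\omega\,\big(\Theta^TR\Gamma-\Gamma R\Theta\big).\tag{11}$$
Equality at $z_0=j$ therefore gives equality at every frequency.

(a) Temporarily set all weights between observed nodes to zero. By (11),
$$C_{uv}=(a_u\gamma_v-\gamma_ua_v)R_{uv}.$$
Choose distinct ratios $a_v/\gamma_v$, and a matrix $B$ of rank $m$ with positive entries. At such a point, $B\mapsto R$ is a submersion into the symmetric matrices. Hence $B\mapsto C$ is a submersion into the space $\Sigma$ of all skew symmetric matrices.

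The same $C$ arises for every $k\ge m$. Indeed, start with a square $B$, and replace one column by $t$ copies scaled by $1/\sqrt t$.

Now give the edges of any acyclic observed graph sufficiently small positive weights. By the implicit function theorem, a small change of $B$ restores the same $C$, at a point where the map is still a submersion. Hence any two of these graphs are confusable. There are no strict parents, and the strict spouses of a hidden node are the other $k-1\ge2$ hidden nodes.

(b) Let $O=X_1\sqcup X_2$ with $|X_1|=|X_2|=d+1$, and let one hidden source $h$ be a parent of every observed node. In $G$, put an acyclic orientation of the complete graph on each $X_i$. Obtain $G'$ by deleting one edge $u_0u_1$ in $X_1$. Neither graph has strict parents or strict spouses.

Let $\Sigma$ be the manifold of skew symmetric matrices whose $X_1\times X_2$ block has rank two. Near a generic parameter vector of $G'$, the data of both graphs lie in $\Sigma$. Here we regard $G'$ as $G$ with one weight equal to zero.

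In $G'$, the variables $\gamma_v$, the observed edge weights and $\tilde a_v$ form a triangular system for $y_h$, the entries of $S$ on $F'$, and $x_h$. These quantities can therefore be varied independently. We use three kinds of variation.

1. Variations of $p_h$ produce every tangent direction of the rank-two block.
2. Variations of $S$ change each entry within $X_1$ or $X_2$ separately, except $u_0u_1$.
3. Multiplying $p_h$ by $t$ on $X_1$ and by $1/t$ on $X_2$ fixes the rank-two block. It changes the entry $u_0u_1$ at the nonzero rate $2[p_h(u_0),p_h(u_1)]$.

Thus the parameter map of $G'$ is a submersion into $\Sigma$. By the implicit function theorem, $G$ attains the same data with a small positive weight on $u_0u_1$, at a point where its map is also a submersion. ∎
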